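\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tk}{{\tilde k}}
\newcommand{\tv}{\tilde v}
\newcommand{\tV}{\widetilde V}
\newcommand{\cV}{\widetilde{\mathcal V}}
\newcommand{\wS}{w^*_{\mathcal S}}
\newcommand{\wT}{w^*_{\mathcal T}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Label Alignment for Distribution Shift\\ with Optimally Few Source Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
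\maketitle

\begin{abstract}
Label alignment regression adapts a linear predictor by steering it into the top singular subspace of unlabeled target data. Imani et al.\ (2024) proved that its solution lies in this subspace, and determined when it has the optimal direction, provided that the two domains have equal alignment ranks and the source sample is exactly aligned. We prove a finite-sample counterpart that allows unequal ranks and inexact alignment, and we show that it is optimal. With $n=o(d)$ source samples in dimension $d$, the original estimator can return a random direction, however its penalty is weighted. We replace its truncated covariance by an unbiased estimate of a Chebyshev polynomial of the covariance. For $d^{1-1/L}\ll n\ll d^{1-1/(L+1)}$, the angular error of the new estimator is asymptotically at most $\sin^2\theta/(M_L\cos^2\theta-1)$. For target rank at least two, no estimator can guarantee less than $\sin^2\theta/(M_L\cos^2\theta+1)$. Here $\theta$ bounds the angle between the top subspaces, $\kappa$ is the source eigenvalue gap ratio, and $M_L=T_L(2\kappa-1)$. In particular, the optimal target direction can be recovered consistently if and only if $n\ge d^{1-o(1)}$.
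\end{abstract}

\section{Introduction}

In unsupervised domain adaptation a learner sees labeled examples from a source domain and unlabeled examples from a target domain, and is judged on the target. The classical guarantees require a hypothesis that does well on both domains \citep{bendavid2010}. Methods built on them learn invariant representations \citep{ganin2016}, and can fail when no such hypothesis is available \citep{zhao2019}.

A different starting point is the label alignment property: in many datasets the labels are mostly explained by the top few singular vectors of the features \citep{imani2022}. \citet{imani2024} turned this into an algorithm, label alignment regression (LAR). Their main theorem says that the LAR solution lies in the top singular subspace of the target and does not depend on the regularization weight. A companion theorem characterizes when this solution is a positive multiple of the optimal target predictor.

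These are algebraic statements about one dataset. They assume equal ranks in the two domains, and a source label vector that is exactly orthogonal to all of the lower singular vectors of the sample. The second assumption has probability zero under continuous label noise. The theorems therefore leave open whether their conclusion survives sampling, and how many source examples it takes. The question is most pressing for wide representations, where sample singular vectors are unreliable \citep{johnstone2009}.

We answer this question. The conclusion does not survive for LAR when $n=o(d)$. It does survive for a modified estimator that never computes a singular vector of the source. This estimator reaches any fixed accuracy $\epsilon$ from $O(d^{1-1/L})$ source samples, with an explicit $L$ of order $\log(1/\epsilon)$. It needs only fourth moments, allows the source rank to exceed the target rank, and tolerates inexact alignment. A lower bound for all estimators matches the exponent of $d$, and matches the error up to the $\pm1$ displayed in the abstract. We know of no earlier finite-sample upper or lower bound for this problem. Our tools build on work of \citet{kong2018} and \citet{verzelen2018} on estimating explained variance.

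Section~\ref{sec:background} recalls LAR and puts its guarantee in a necessary and sufficient form. Section~\ref{sec:algorithm} presents the estimator. Section~\ref{sec:theory} starts with a Gaussian example on which LAR fails, and then states the main theorem and the lower bound. Earlier work is discussed in Section~\ref{sec:related}, and the proofs are in the appendices.

\section{Background: Label Alignment Regression}\label{sec:background}

This section fixes notation and isolates the condition under which LAR acts as a projection.

\subsection{Notation}

The source data are $\Phi\in\R^{n\times d}$ and $\by\in\R^n$. Write $S=\Phi^\top\Phi=\sum_{i\le d}\sigma_i^2v_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$, and put
\[
S_k=\sum_{i\le k}\sigma_i^2v_iv_i^\top,\qquad V_k=[v_1\ \cdots\ v_k],\qquad P_k=V_kV_k^\top .
\]
Tildes mark the same objects for the target matrix $\tilde\Phi$. We write $\tV=[\tv_1\ \cdots\ \tv_\tk]$ and denote its column space by $\cV$. Unmarked norms are Euclidean or operator norms, and $a\ll b$ means $a/b\to0$.

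The source sample is \emph{aligned with rank $k$} if $\Phi^\top\by\in\operatorname{span}(v_1,\dots,v_k)$. For the target, alignment with rank $\tk$ says that the unknown least squares solution $\wT$ belongs to $\cV$. A linear classifier depends only on the direction of its weights, so we measure error by
\[
\err(w)=\inf_{s>0}\frac{\|sw-\wT\|}{\|\wT\|}.
\]
This is the sine of the angle between $w$ and $\wT$ when that angle is acute, and is $1$ otherwise.

\subsection{The Projection Property}

LAR minimizes $\|\Phi w-\by\|^2-w^\top(S-S_k)w+\lambda w^\top(\tilde S-\tilde S_\tk)w$ with $\lambda>0$. Its solution is
\begin{equation}\label{eq:lar}
\hat w_\lambda=G_\lambda^{-1}\Phi^\top\by,\qquad G_\lambda=S_k+\lambda(\tilde S-\tilde S_\tk).
\end{equation}
Define $\vartheta\in[0,\pi/2]$ by $\cos\vartheta=\min\{\|P_ku\|:u\in\cV,\ \|u\|=1\}$. The following elementary statement holds for all ranks and all labels.

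\begin{proposition}\label{prop:exact}
Let $1\le k,\tk<d$, $\sigma_k>0$ and $\tilde\sigma_d>0$. Then $G_\lambda$ is invertible if and only if $\cos\vartheta>0$. In that case, for every $w\in\cV$,
\[
\|\hat w_\lambda-w\|\le\frac{\|\Phi^\top\by-S_kw\|}{\min\{\sigma_k^2,\lambda\tilde\sigma_d^2\}\,(1-\sin\vartheta)} ,
\]
and the following are equivalent:
\begin{enumerate}
\item[(a)] $\hat w_\lambda\in\cV$ for some $\lambda$;
\item[(b)] $\hat w_\lambda=\hat w_{\lambda'}$ for some $\lambda\ne\lambda'$;
\item[(c)] $\Phi^\top\by=S_kw$ for some $w\in\cV$.
\end{enumerate}
Under (c), $\hat w_\lambda=w$ for every $\lambda$.
\end{proposition}

The results of \citet{imani2024} are the case $k=\tk$. Their hypothesis, that $[v_{k+1}\cdots v_d]^\top[\tv_{k+1}\cdots\tv_d]$ is invertible, is then equivalent to $\cos\vartheta>0$, because complementary diagonal blocks of an orthogonal matrix have determinants of equal modulus. Thus $S_k\cV=\operatorname{span}(v_1,\dots,v_k)$, and (c) is exact alignment of the sample. This gives their main theorem together with its converse. Taking $w=c\wT$ gives the companion theorem: for an aligned target,
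\begin{equation}\label{eq:transfer}
\hat w_\lambda=c\wT\quad\Longleftrightarrow\quad S^+\Phi^\top\by=cP_k\wT .
\end{equation}
We will ask for the right side of \eqref{eq:transfer} only in the population.

\section{Polynomial Label Alignment for Domain Adaptation}\label{sec:algorithm}

From now on the source examples are independent copies of a pair $(x,y)$. Put $\Sigma=\E[xx^\top]$ and $\wS=\Sigma^+\E[xy]$, so that $\Sigma\wS=\E[xy]$. Let $P$ project onto the top $k$ eigenvectors of $\Sigma$. We scale the features so that the other eigenvalues lie in $[0,1]$. This choice of scale replaces $k$ as a hyperparameter. As in \citet{imani2024}, the target matrix is fixed, so $\cV$ is known.

In the population, condition (c) reads $\Sigma Pw=\Sigma\wS$. The obstacle to solving it is the unknown projection $P$. However, if $Pw=\wS$, then also $p(\Sigma)Pw=p(\Sigma)\wS$ for every polynomial $p$. If $p$ is much larger on the top eigenvalues than on $[0,1]$, then $P$ can be dropped from this equation at a small cost. If moreover $p(0)=0$, then the right side is a polynomial in $\Sigma$ applied to $\E[xy]$.

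Let $T_L$ be the Chebyshev polynomial with $T_L(\cos\phi)=\cos L\phi$. We use
\begin{equation}\label{eq:filter}
p_L(t)=T_L(2t-1)-(-1)^L=2^{2L-1}\,t\prod_{j=1}^{L-1}(t-t_j),\qquad t_j=\sin^2\frac{\pi j}{L}.
\end{equation}
The factorization follows from $T_L(z)-1=2^{L-1}\prod_{j=0}^{L-1}(z-\cos(2\pi j/L))$ at $z=1-2t$, together with $T_L(-z)=(-1)^LT_L(z)$.

Algorithm~\ref{alg} estimates each factor from a separate batch, which makes the product unbiased. Its input $\theta$ is an upper bound on the angle between $\cV$ and the range of $P$. The output always lies in $\cV$, and there is no weight $\lambda$ to choose. Given $\tV$, the algorithm makes one pass over the source data and uses $O((n+\tk)d\tk)$ operations.

\begin{algorithm}[ht]
\caption{Chebyshev Label Alignment Regression}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\Phi$, $\by$, $\tV$, degree $L\le n$, angle $\theta$
\STATE Form disjoint batches $(\Phi_j,\by_j)$, $j=0,\dots,L-1$, of size $m=\lfloor n/L\rfloor$
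\STATE $H\leftarrow\frac2m\Phi_0^\top[\,\Phi_0\tV,\ \by_0\,]\in\R^{d\times(\tk+1)}$
\FOR{$j=1,\dots,L-1$}
\STATE $H\leftarrow4\big(\frac1m\Phi_j^\top(\Phi_jH)-t_jH\big)$
\ENDFOR
\STATE $[\,\hat A,\ \hat b\,]\leftarrow\tV^\top H+[\,(-1)^L\sin^2\theta\,I_\tk,\ 0\,]$
\STATE \textbf{Return} $\hat w=\tV\hat A^{-1}\hat b$, or $0$ if $\hat A$ is singular
\end{algorithmic}
\end{algorithm}

\section{Label Alignment as Projection from Few Samples}\label{sec:theory}

We now determine how close an estimator can come to the optimal target solution. The proofs for this section are in Appendix~\ref{app:main}.

Fix ranks $k\ge\tk\ge1$ and constants $\kappa>1$, $\theta\in(0,\pi/2)$ and $K\ge2\kappa$. A \emph{task} consists of a source distribution with $\wS\neq0$, a target matrix, and a target solution $\wT$. Let $\mathcal C_d$ be the class of tasks in dimension $d$ with the following properties.
\begin{enumerate}
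\item[(A1)] $(\E(u^\top x)^4)^{1/2}\le K$ for every unit vector $u$, and $(\E y^4)^{1/2}\le K\|\wS\|^2$.
\item[(A2)] The top $k$ eigenvalues of $\Sigma$ are at least $\kappa$, and the others are at most $1$.
\item[(A3)] $\|Pu\|\ge\cos\theta\,\|u\|$ for every $u\in\cV$.
\item[(A4)] $\wT\in\cV$, and $\wS=cP\wT$ for some $c>0$.
\end{enumerate}
Condition (A3) is the quantitative form of the invertibility hypothesis. By \eqref{eq:transfer}, condition (A4) describes the aligned tasks that LAR would solve if it were given the population moments. We do not assume a linear model for $y$, and the two domains need not share an optimal predictor. An \emph{estimator} is any function, possibly randomized, of the source sample and the target matrix. It may depend on the constants defining the class.

\subsection{Spiked Gaussian Example}

Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=\diag(\kappa,\kappa,1,\dots,1)$, and let $y=x_1$. Take $\tilde S=\Sigma$ and $\wT=e_1$. This task belongs to $\mathcal C_d$ with $k=\tk=2$. It has no label noise and no shift, and yet LAR with the true ranks fails on it.

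\begin{proposition}\label{prop:fail}
In this example, let $n\to\infty$ and $n/d\to0$, and define $\hat w_\lambda$ by \eqref{eq:lar} with $k=\tk=2$. Then $\inf_{\lambda>0}\err(\hat w_\lambda)$ converges in distribution to the uniform law on $[0,1]$.
\end{proposition}

So even an oracle choice of $\lambda$ reaches error $\epsilon$ with limiting probability only $\epsilon$. The reason is that LAR inverts $V_k^\top\tV$, which in this regime is a small random matrix.

\subsection{Generalized Setting}

Put
\[
M_L=T_L(2\kappa-1)=\tfrac12(\rho^L+\rho^{-L}),\qquad\rho=(\sqrt\kappa+\sqrt{\kappa-1})^2>1 .
\]
Our main theorem bounds the error of Algorithm~\ref{alg}. Its first part assumes no alignment in either domain.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3). Let $n\ge L\ge1$, $m=\lfloor n/L\rfloor$ and $\delta\in(0,1)$, and suppose that
\[
\zeta:=\tk\,(4K)^L\sqrt{\frac{L}{\delta m}\Big(1+\frac dm\Big)^{L-1}}\;<\;M_L\cos^2\theta-1 .
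\]
With probability at least $1-\delta$, the output $\hat w\in\cV$ satisfies, for all $w\in\cV$,
\begin{equation}\label{eq:oracle}
\|\hat w-w\|\le\frac{(\sin^2\theta+\zeta)\|w\|+\zeta\|\wS\|+\|p_L(\Sigma)(\wS-Pw)\|}{M_L\cos^2\theta-1-\zeta}.
\end{equation}
If (A4) also holds, then on the same event
\begin{equation}\label{eq:upper}
\err(\hat w)\le\frac{\|\hat w-c\wT\|}{\|c\wT\|}\le\frac{\sin^2\theta+2\zeta}{M_L\cos^2\theta-1-\zeta}.
\end{equation}
\end{theorem}

The sampling term $\zeta$ vanishes as soon as $n\gg d^{1-1/L}$, and the bound does not involve the source rank $k$. Letting $n\to\infty$ and then $L\to\infty$ recovers the identity $\hat w=c\wT$.

Inexact alignment enters through the last term of \eqref{eq:oracle}. Since $|p_L|\le2$ on $[0,1]$, $p_L$ is nonnegative and increasing on $[1,\infty)$, and $\|\Sigma\|\le K$,
\[
\|p_L(\Sigma)(\wS-Pw)\|\le2\|(I-P)\wS\|+p_L(K)\,\|P(\wS-w)\| .
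\]
The first summand measures the failure of source alignment. It is divided by a quantity that grows exponentially in $L$, so source alignment is not needed for convergence to $c\wT$. It suffices that $\wT\in\cV$ and $P\wS=cP\wT$. With $w=c\tV\tV^\top\wT$, the second summand accounts for the failure of these two conditions, including any error from estimating the target subspace.

\subsection{Optimality}

When $\tk=1$, target alignment alone determines the direction of $\wT$ up to sign. For every larger rank, \eqref{eq:upper} is essentially the best possible bound. Define
\[
\underline r_L=\frac{\sin^2\theta}{M_L\cos^2\theta+1},\qquad
\overline r_L=\frac{\sin^2\theta}{M_L\cos^2\theta-1},
\]
with $\overline r_L=\infty$ if its denominator is not positive.

\begin{theorem}\label{thm:lower}
Let $k\ge\tk\ge2$, $L\ge1$ and $0<\epsilon<\underline r_L$. There are constants $c_0>0$ and $d_0$, depending only on $(\epsilon,L,\kappa,\theta,k)$, with the following property. If $d\ge d_0$ and $n\le c_0d^{1-1/(L+1)}$, then for every estimator $\hat w$ there is a task in $\mathcal C_d$ on which
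\[
\Pr\big(\err(\hat w)>\epsilon\big)\ge2/5 .
\]
This remains true if $x$ is required to be Gaussian, $y=\operatorname{sign}(x_1)$, and $\wS$ is revealed to the estimator.
\end{theorem}

Say that $n$ samples \emph{suffice for accuracy $\epsilon$} if some estimator has $\err\le\epsilon$ with probability at least $3/4$ on every task in $\mathcal C_d$. Let $n^*(\epsilon,d)$ be the least such $n$, and let $\epsilon^*(n,d)$ be the infimum of such $\epsilon$.

\begin{corollary}\label{cor}
Let $k\ge\tk\ge2$ and $d\to\infty$.
\begin{enumerate}
\item[(i)] If $d^{1-1/L}\ll n\ll d^{1-1/(L+1)}$, then
$\underline r_L\le\liminf\epsilon^*(n,d)\le\limsup\epsilon^*(n,d)\le\overline r_L$.
\item[(ii)] If $L\ge2$ and $\overline r_L<\epsilon<\underline r_{L-1}$, then $n^*(\epsilon,d)=\Theta(d^{1-1/L})$.
\item[(iii)] $\epsilon^*(n,d)\to0$ if and only if $\liminf\log n/\log d\ge1$.
\end{enumerate}
Algorithm~\ref{alg} attains all three upper bounds.
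\end{corollary}

The minimax error thus descends in steps as $\log n/\log d$ increases. Both ends of the interval in (i) equal $2\tan^2\theta\,\rho^{-L}(1+O(\rho^{-L}))$, so the leading constant is exact as $L$ grows. The accuracies in $(0,1)$ that (ii) does not cover lie in the intervals $[\underline r_L,\overline r_L]$ or above $\underline r_1$, and have finite total length on a logarithmic scale. Table~\ref{tab} shows how quickly the intervals close.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$\log n/\log d$ & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$ & $(\frac34,\frac45)$\\
\hline
Lower bound, all estimators & $1/5$ & $1/19$ & $1/101$ & $1/579$\\
Upper bound, Algorithm~\ref{alg} & $1$ & $1/15$ & $1/97$ & $1/575$\\
\hline
\end{tabular}
\caption{The bounds of Corollary~\ref{cor}(i) for $\kappa=2$ and $\theta=45^\circ$. For instance, accuracy $0.1$ takes $\Theta(d^{1/2})$ source samples, and accuracy $0.02$ takes $\Theta(d^{2/3})$.}
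\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

The closest work is \citet{imani2024}, from which we take the problem and condition \eqref{eq:transfer}. \citet{zeng2024} adapts their objective to deep networks. Recovering a vector in one subspace from its projection on another is classical in sampling theory and optimal recovery, where the angle between the subspaces governs stability \citep{unser1994,binev2017,foucart2021}. Proposition~\ref{prop:exact} is a statement of that kind. In that literature both subspaces are known, whereas our source subspace is seen only through a small sample.

Linear adaptation has also been studied through minimax linear estimators \citep{lei2021}, spectral corrections \citep{eyre2023}, and ridge and principal component regression \citep{tang2024}. These works do not link the domains through (A4). \citet{koltchinskii2020} and \citet{li2021} estimate linear functionals of principal components by correcting the bias of sample eigenvectors, which requires those eigenvectors to be informative.

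Replacing a spectral projection by a polynomial approximation is an established way to speed up principal component regression \citep{frostig2016,allenzhu2017}. That polynomial functionals of a covariance can be estimated without bias from sublinearly many samples is an insight of \citet{kong2017,kong2018}. The later paper gives upper and lower bounds of the form $d^{1-1/\Theta(\log(1/\epsilon))}$ for estimating unexplained variance with a well-conditioned covariance. Our Lemma~\ref{lem:var} is a split-sample variant of its variance bound.

Our lower bound adapts a device of \citet{verzelen2018}: match moments, randomize a low-rank perturbation of the precision matrix, and weight the prior so as to cancel the Gaussian determinant. Neither their lower bound nor that of \citet{kong2018} applies here, since the unexplained variance is the same on all of our hard tasks. The additional ingredients in our analysis are the centered filter equation of Lemma~\ref{lem:bias}, the nearly extremal configuration of Lemma~\ref{lem:core}, and a reflection that reduces the comparison of two mixtures to independent bivariate Gaussians. Together they give the exact exponents and the leading constant.

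\section{Discussion and Limitations}

The projection property of label alignment can be realized from fewer source samples than dimensions, and a polynomial filter realizes it at the optimal sample size. The difficulty is governed by the eigenvalue gap and the angle between the domains, through $\tan^2\theta/T_L(2\kappa-1)$.

Theorem~\ref{thm:upper} is nonasymptotic, but optimality is proved for fixed accuracy and ranks as $d\to\infty$. We do not claim an optimal rate when $\epsilon$ shrinks with $d$, and we do not locate the minimax error inside $[\underline r_L,\overline r_L]$. We count source samples and treat the target matrix as given. The lower bound does not cover a learner with a large additional supply of unlabeled source points. Algorithm~\ref{alg} still needs the target rank, an angle bound, and a scale that separates the top source eigenvalues from the rest. Choosing these from data and testing the method on real tasks remain to be done.

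\appendix

\section{Proof in Section~\ref{sec:background}}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Put $R=\tilde S-\tilde S_\tk$. The matrices $S_k$ and $R$ are positive semidefinite, with kernels $\ker P_k$ and $\cV$. Hence $\ker G_\lambda=\ker P_k\cap\cV$, which is trivial exactly when $\cos\vartheta>0$.

Let $V'=[v_{k+1}\cdots v_d]$ and $B=[V',\tV]$. The diagonal blocks of $B^\top B$ are identities, and its off-diagonal block has norm $\|V'^\top\tV\|=\sin\vartheta$. So $\|BB^\top\|\le1+\sin\vartheta$. With $\mu=\min\{\sigma_k^2,\lambda\tilde\sigma_d^2\}$,
\[
G_\lambda\succeq\mu\,(P_k+I-\tV\tV^\top)=\mu\,(2I-BB^\top)\succeq\mu\,(1-\sin\vartheta)I .
\]
For $w\in\cV$ we have $G_\lambda(\hat w_\lambda-w)=\Phi^\top\by-S_kw$. This proves the inequality. It also shows that (c) gives $\hat w_\lambda=w$ for all $\lambda$, and hence (a) and (b). Taking $w=\hat w_\lambda$ shows that (a) implies (c). Under (b), subtracting the two normal equations gives $(\lambda-\lambda')R\hat w_\lambda=0$, which is (a).
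\end{proof}

\section{Proofs in Section~\ref{sec:theory}}\label{app:main}

We use two standard facts about an $n\times D$ matrix $G$ with independent standard normal entries, where $n\le D$.
\begin{enumerate}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, all $n$ singular values of $G$ are within $\sqrt n+t$ of $\sqrt D$ \citep[Theorem II.13]{davidson2001}.
\item[(F2)] $GG^\top$ has density proportional to $\det(W)^{(D-n-1)/2}e^{-\tr W/2}$ on positive definite matrices $W$ \citep[Theorem 3.2.1]{muirhead1982}.
\end{enumerate}

\subsection{The Gaussian Example}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Take $\tV=[e_1,e_2]$. Write $\Phi=[\Xi,G]$ with $\Xi\in\R^{n\times2}$, and put $W=\Phi\Phi^\top=\Xi\Xi^\top+GG^\top$. By the law of large numbers and (F1),
\begin{equation}\label{eq:lln}
\Xi^\top\Xi/n\to\kappa I_2\quad\text{and}\quad\|W/d-I\|\to0\quad\text{in probability.}
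\end{equation}
Choose an eigendecomposition $W=U\Delta U^\top+U'\Delta'U'^\top$ as a function of $W$, with $\Delta=\diag(\sigma_1^2,\sigma_2^2)$. Put $Y=U^\top\Xi\in\R^{2\times2}$ and $Y'=U'^\top\Xi$.

We first find the limit law of $Y$. By (F2), the density of $\Xi$ given $W$ is proportional to
\[
\det(I_2-\Xi^\top W^{-1}\Xi)^{(d-n-3)/2}\exp\big(\tfrac12(1-\kappa^{-1})\|\Xi\|_F^2\big)
\]
where the matrix in the determinant is positive definite, and is zero elsewhere. Let $B=I_2-Y'^\top\Delta'^{-1}Y'\succ0$. With the same convention, the density of $Y$ given $(W,Y')$ is proportional to
\[
\det(I_2-B^{-1/2}Y^\top\Delta^{-1}YB^{-1/2})^{(d-n-3)/2}\exp\big(\tfrac12(1-\kappa^{-1})\|Y\|_F^2\big).
\]
Along any sequence with $B\to I_2$ and $\Delta/d\to I_2$, this function tends pointwise to $e^{-\|Y\|_F^2/(2\kappa)}$. It is eventually bounded by $e^{-\|Y\|_F^2/(4\kappa)}$, since $\det(I-F)\le e^{-\tr F}$ for $0\preceq F\prec I$. So the normalized densities converge in $L^1$. By \eqref{eq:lln}, $B\to I_2$ and $\Delta/d\to I_2$ in probability. Hence $Y/\sqrt\kappa$ converges in law to a standard Gaussian $2\times2$ matrix.

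We next solve \eqref{eq:lar}. We may take $V_2=\Phi^\top U\Delta^{-1/2}$, so $O:=V_2^\top\tV=\Delta^{-1/2}Y$ is almost surely invertible. Put $a_\lambda=\tV^\top\hat w_\lambda$ and $h=V_2^\top\hat w_\lambda$. The normal equation is
\begin{equation}\label{eq:normal}
V_2\Delta h+\lambda(\hat w_\lambda-\tV a_\lambda)=Se_1 .
\end{equation}
Multiplying by $\tV^\top$ and by $V_2^\top$ gives $O^\top\Delta h=\Xi^\top\Xi e_1$ and $\Delta h+\lambda(h-Oa_\lambda)=\Delta Oe_1$, where now $e_1\in\R^2$. Thus $h$ does not depend on $\lambda$, and
\begin{align*}
a_\lambda&=(Y^\top Y)^{-1}\Xi^\top\Xi e_1+\lambda^{-1}(Y^\top\Delta^{-1}Y)^{-1}(\Xi^\top\Xi-Y^\top Y)e_1\\
&=n\kappa\,(1+d/\lambda)\big[(Y^\top Y)^{-1}e_1+o_P(1)\big],
\end{align*}
uniformly in $\lambda$. The second line uses \eqref{eq:lln} and the tightness of $Y$ and $Y^{-1}$.

Since $\wT\in\cV$, we have $\err(\hat w_\lambda)\ge\err(\tV a_\lambda)$. For fixed data and $\lambda\to\infty$, $a_\lambda$ has a nonzero limit and $\hat w_\lambda-\tV a_\lambda\to0$ by \eqref{eq:normal}. Therefore
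\[
\inf_\lambda\err(\hat w_\lambda)=\err\big(\tV(Y^\top Y)^{-1}e_1\big)+o_P(1).
\]
If $Y$ has columns $Y_1,Y_2$, then $(Y^\top Y)^{-1}e_1$ is a positive multiple of $(\|Y_2\|,\,-Y_1^\top Y_2/\|Y_2\|)$. The limit law is thus that of $|g_3|/(g_1^2+g_2^2+g_3^2)^{1/2}$ for independent standard normals $g_i$. This is the modulus of one coordinate of a uniform point on the sphere in $\R^3$, which is uniform on $[0,1]$.
\end{proof}

\subsection{The Upper Bound}

Put $A=\tV^\top p_L(\Sigma)\tV+(-1)^L\sin^2\theta\,I$ and $b=\tV^\top p_L(\Sigma)\wS$.

\begin{lemma}\label{lem:bias}
Under (A2) and (A3), $A\succeq(M_L\cos^2\theta-1)I$. Moreover, for every $w=\tV a$,
\[
\|b-Aa\|\le\sin^2\theta\,\|w\|+\|p_L(\Sigma)(\wS-Pw)\| .
\]
\end{lemma}

\begin{proof}
Write $A=A_0+E$, where
\[
A_0=\tV^\top p_L(\Sigma)P\tV,\qquad E=\tV^\top p_L(\Sigma)(I-P)\tV+(-1)^L\sin^2\theta\,I .
\]
By (A3), $\tV^\top P\tV\succeq\cos^2\theta\,I$ and $\tV^\top(I-P)\tV\preceq\sin^2\theta\,I$. On $[\kappa,\infty)$ we have $p_L\ge M_L-1>0$, so $A_0\succeq(M_L-1)\cos^2\theta\,I$.

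On $[0,1]$ the polynomial $(-1)^{L+1}p_L$ takes values in $[0,2]$. Hence $(-1)^{L+1}E+\sin^2\theta\,I$ lies between $0$ and $2\sin^2\theta\,I$, which means $\|E\|\le\sin^2\theta$. The first claim follows, since $(M_L-1)\cos^2\theta-\sin^2\theta=M_L\cos^2\theta-1$. The second follows from $b-Aa=\tV^\top p_L(\Sigma)(\wS-Pw)-Ea$.
\end{proof}

\begin{lemma}\label{lem:var}
Under (A1), with probability at least $1-\delta$, both $\|\hat A-A\|\le\zeta$ and $\|\hat b-b\|\le\zeta\|\wS\|$.
\end{lemma}

\begin{proof}
Put $\hat\Sigma_j=\Phi_j^\top\Phi_j/m$. Let $h_0$ be one of the vectors $\hat\Sigma_0\tv_i$, $i\le\tk$, or the vector $\Phi_0^\top\by_0/(m\|\wS\|)$. Let $h_j=(\hat\Sigma_j-t_jI)h_{j-1}$. The vectors $2^{2L-1}h_{L-1}$ are the columns of the final $H$, with the last column divided by $\|\wS\|$. Independence of the batches and \eqref{eq:filter} give $\E\hat A=A$ and $\E\hat b=b$.

By (A1), $0\preceq\Sigma\preceq KI$. Since $t_j\in[0,1]$ and $K\ge1$, we get $\|\Sigma-t_jI\|\le K$ and $\|\E h_j\|\le K^{j+1}$. Let $\tau_j=\sup_{\|u\|=1}\Var(u^\top h_j)$. Cauchy--Schwarz and (A1) give $\tau_0\le K^2/m$. They also give $\Var(u^\top\hat\Sigma_jh)\le K^2\|h\|^2/m$ for a unit vector $u$ and a fixed vector $h$. Conditioning on $h_{j-1}$ and using the law of total variance,
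\[
\tau_j\le K^2\tau_{j-1}+\frac{K^2}{m}\E\|h_{j-1}\|^2\le K^2\Big(1+\frac dm\Big)\tau_{j-1}+\frac{K^{2j+2}}m .
\]
By induction, $\tau_j\le K^{2j+2}(j+1)(1+d/m)^j/m$. Summing over entries,
\[
\E\Big[\|\hat A-A\|_F^2+\frac{\|\hat b-b\|^2}{\|\wS\|^2}\Big]\le\tk(\tk+1)\,2^{4L-2}\,\tau_{L-1}\le\delta\zeta^2 .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On the event of Lemma~\ref{lem:var}, the smallest singular value of $\hat A$ is at least $M_L\cos^2\theta-1-\zeta>0$. For $w=\tV a$,
\[
\hat w-w=\tV\hat A^{-1}\big[(\hat b-b)-(\hat A-A)a+(b-Aa)\big].
\]
The two lemmas now give \eqref{eq:oracle}. Under (A4), take $w=c\wT$. Then $\wS=Pw$ and $\|\wS\|\le\|w\|$, which gives \eqref{eq:upper}.
\end{proof}

\subsection{The Lower Bound}

We first build a small covariance matrix with two coordinates that both load on the top eigenvector, although the corresponding off-diagonal entry vanishes in the first $L$ powers of the matrix. We then hide its other coordinates in random directions of $\R^d$. The optimal target direction will depend on the relative sign of the two loadings, and the sample will not reveal this sign.

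\begin{lemma}\label{lem:core}
Let $\kappa'>1$, $M=T_L(2\kappa'-1)$ and $r\in(0,1)$. There is a symmetric matrix $J_0$ of order $L+3$ such that:
\begin{enumerate}
\item[(a)] one eigenvalue is $\kappa'$, and the others lie in $[0,1]$;
\item[(b)] a unit top eigenvector $\nu$ has $\nu_1=\sqrt{r/M}$ and $\nu_2=\sqrt{(1-r^2)/(1+Mr)}$;
\item[(c)] $f(J_0)_{12}=0$ for every polynomial $f$ of degree at most $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_j=(1+\cos(\pi j/L))/2$ for $0\le j\le L$, and let $\ell_j=\prod_{i\ne j}(\kappa'-\xi_i)/(\xi_j-\xi_i)$. Lagrange interpolation gives $f(\kappa')=\sum_j\ell_jf(\xi_j)$ when $\deg f\le L$. The sign of $\ell_j$ is $(-1)^j=T_L(2\xi_j-1)$, so $\sum_j|\ell_j|=M$.

Define $\nu_1,\nu_2$ by (b). Put $s=\sqrt{(1-\nu_1^2)/M}$, $\Lambda=\diag(\kappa',\xi_0,\dots,\xi_L,0)$, and
\[
\phi_1=\Big(\nu_1,\ \big(s\sqrt{|\ell_j|}\big)_{j=0}^L,\ 0\Big),\qquad
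\phi_2=\Big(\nu_2,\ \big((-1)^{j+1}\nu_1\nu_2\sqrt{|\ell_j|}/s\big)_{j=0}^L,\ s'\Big).
\]
Then $\|\phi_1\|=1$ and $\|\phi_2\|^2=\nu_2^2+M^2\nu_1^2\nu_2^2/(1-\nu_1^2)+s'^2$. We can choose a real $s'$ with $\|\phi_2\|=1$, because
\[
(1-\nu_1^2)(1-\nu_2^2)-M^2\nu_1^2\nu_2^2=\frac{r^3(M^2-1)}{M(1+Mr)}\ge0 .
\]
For $\deg f\le L$,
\[
\phi_1^\top f(\Lambda)\phi_2=\nu_1\nu_2\Big(f(\kappa')-\sum_j\ell_jf(\xi_j)\Big)=0 .
\]
In particular $\phi_1\perp\phi_2$. Let $J_0$ be the matrix of $\Lambda$ in an orthonormal basis that begins with $\phi_1,\phi_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By continuity, choose $\kappa'\in(\kappa,1.1\kappa)$ and $\theta'\in(0,\theta)$ such that
\[
r:=\frac{\sin^2\theta'}{M\cos^2\theta'+1}>\epsilon,\qquad M:=T_L(2\kappa'-1).
\]
Take $J_0$ from Lemma~\ref{lem:core}, and put $J=\alpha I+(1-2\alpha)J_0$. Choose $\alpha>0$ so small that the top eigenvalue of $J$ is in $(\kappa,1.1\kappa)$ and the others are in $(0,1)$. Properties (b) and (c) also hold for $J$.

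Put $q=L+1$ and $D=d-k-1$. Below, $C$ and $C_1$ denote constants that do not depend on $n$, $d$ or $c_0$. We may assume $n\ge1$. We take $c_0\le1$, so $n/D\to0$ uniformly as $d\to\infty$.

\medskip\noindent\emph{Step 1: the covariance matrices.}
For $Q\in\R^{D\times q}$, define
\[
\bar Q=\diag(I_2,Q),\qquad\Omega(Q)=I_{D+2}+\bar Q(J^{-1}-I)\bar Q^\top .
\]
Let $\mathcal G=\{Q:\|Q^\top Q-I\|\le\eta\}$, for a small $\eta>0$ fixed in Step 2. For $Q\in\mathcal G$, put $\Gamma=\bar Q^\top\bar Q$ and $\bar O=\bar Q\Gamma^{-1/2}$. The matrix $\bar O$ has orthonormal columns and is block diagonal with first block $I_2$. We have
\[
\Omega(Q)^{-1}=\bar OJ_\Gamma\bar O^\top+(I-\bar O\bar O^\top),\qquad
J_\Gamma=\big(I+\Gamma^{1/2}(J^{-1}-I)\Gamma^{1/2}\big)^{-1}.
\]
The matrix $J_\Gamma$ has fixed order and tends to $J$ as $\Gamma\to I$. So for small $\eta$, independent of $d$, the matrix $\Omega(Q)^{-1}$ exists, has one eigenvalue in $(\kappa,1.1\kappa)$, and has all others in $(0,1]$. With a suitable sign, the first two coordinates $\nu_1(Q),\nu_2(Q)$ of its unit top eigenvector tend to $\nu_1,\nu_2$ as $\eta\to0$, uniformly in $Q\in\mathcal G$ and $d$.

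\medskip\noindent\emph{Step 2: the tasks.}
In task $(Q,+)$, let
\[
x\sim\mathcal N\big(0,\diag(\kappa I_{k-1},\Omega(Q)^{-1})\big),\qquad y=\operatorname{sign}(x_1).
\]
Then $\wS=\sqrt{2/(\pi\kappa)}\,e_1$. Condition (A2) holds by Step 1. Condition (A1) holds because $1.1\sqrt3\,\kappa\le K$ and $K\|\wS\|^2\ge4/\pi>1$. The range of $P$ has an orthonormal basis $e_1,\dots,e_{k-1},v$, where coordinates $k$ and $k+1$ of $v$ are $\nu_1(Q)$ and $\nu_2(Q)$.

Put $\gamma=1/(1+Mr)$ and
\[
\tv_1=\sqrt\gamma\,e_1+\sqrt{1-\gamma}\,e_k,\qquad\tv_2=e_{k+1},\qquad\tv_i=e_{i-1}\quad(3\le i\le\tk).
\]
Fix one full-rank target matrix $\tilde\Phi$ with these top right singular vectors. Let the unseen target labels be $\tilde\Phi\wT$, where
\[
\wT=\nu_2(Q)\,\tv_1-\sqrt{1-\gamma}\,\nu_1(Q)\,\tv_2 .
\]
Then $v^\top\wT=0$ and $P\wT=\sqrt\gamma\,\nu_2(Q)e_1$. So (A4) holds exactly whenever $\nu_2(Q)>0$.

The inner products of $(e_1,v)$ with $(\tv_1,\tv_2)$ form the matrix
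\[
\begin{pmatrix}\sqrt\gamma&0\\ \sqrt{1-\gamma}\,\nu_1(Q)&\nu_2(Q)\end{pmatrix}
\ \longrightarrow\ \sqrt\gamma\begin{pmatrix}1&0\\ r&\sqrt{1-r^2}\end{pmatrix}\qquad(\eta\to0),
\]
where we used $1-\gamma=\gamma Mr$. The squared singular values of the limit are $\gamma(1\pm r)$, and the definition of $r$ gives $\gamma(1-r)=\cos^2\theta'>\cos^2\theta$. The remaining vectors $\tv_i$ lie in the range of $P$ and are orthogonal to $P\tv_1$ and $P\tv_2$. Also, coordinate $k+1$ of $\wT/\|\wT\|$ tends to $-r$. We can therefore fix $\eta$, independent of $n$ and $d$, so that every task $(Q,+)$ with $Q\in\mathcal G$ belongs to $\mathcal C_d$ and satisfies
\begin{equation}\label{eq:sep}
e_{k+1}^\top\wT<-\epsilon\|\wT\| .
\end{equation}

Task $(Q,-)$ has the same target matrix and is obtained by negating coordinate $k+1$ of both $x$ and $\wT$. This reflection preserves $\cV$, $y$ and $\wS$, so the new task also belongs to $\mathcal C_d$.

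\medskip\noindent\emph{Step 3: the prior.}
Draw $Q$ with density proportional to
\[
\mathbf 1_{\mathcal G}(Q)\,e^{-D\|Q\|_F^2/2}\det\Omega(Q)^{-n/2}.
\]
This can be normalized, since $\mathcal G$ is compact with nonempty interior. Let $\mathbb P_\pm$ be the resulting laws of the source sample. We will show that their total variation distance is at most $1/5$.

The labels and the first $k-1$ columns of $\Phi$ have the same law under both signs and are independent of the rest, so we discard them. Write the remaining columns as $[Z,X]$, with $Z\in\R^{n\times2}$ and $X\in\R^{n\times D}$. Changing the sign negates the second column of $Z$ and leaves $X$ unchanged. The determinant in the prior cancels the one in the likelihood. Under the sign $+$, the joint density of $(Q,Z,X)$ is therefore proportional to $\mathbf 1_{\mathcal G}(Q)\,e^{-\|X\|_F^2/2}\,e^{-\Psi/2}$, where
\[
\Psi=D\|Q\|_F^2+\|Z\|_F^2+\tr\big([Z,XQ](J^{-1}-I)[Z,XQ]^\top\big).
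\]

Let $g_1,\dots,g_n$ be the eigenvalues of $XX^\top/D$, and let
\[
\mathcal E=\Big\{X:\ \max_i|g_i-1|\le C_1\sqrt{n/D}\Big\}.
\]
Given $Q\in\mathcal G$, split the rows of $X$ along the orthogonal complement of the range of $Q$ and along that range. This gives $XX^\top=G_1G_1^\top+G_2G_2^\top$. By Step 1, $G_1$ is a standard Gaussian $n\times(D-q)$ matrix and $\E[\|G_2\|_F^2\mid Q]\le1.1\kappa qn$. By (F1) and Markov's inequality, we can fix $C_1$ so that $\Pr(X\notin\mathcal E)\le1/20$ for large $d$.

\medskip\noindent\emph{Step 4: conditioning on $X$.}
Fix $X\in\mathcal E$, with singular value decomposition $X=\sum_{i\le n}\sqrt{Dg_i}\,u_io_i^\top$. Complete the $o_i$ to an orthonormal basis of $\R^D$. Set
\[
\omega_i=\sqrt D\,Q^\top o_i\quad(i\le D),\qquad z_i=Z^\top u_i,\quad\psi_i=(z_i,\sqrt{g_i}\,\omega_i)\quad(i\le n).
\]
This is an invertible linear change of the variables $(Z,Q)$. With $\Pi=\diag(0_{2\times2},I_q)$ and $\beta_i=1-1/g_i$, it gives
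\[
\Psi=\sum_{i\le n}\psi_i^\top(J^{-1}-\beta_i\Pi)\psi_i+\sum_{i>n}\|\omega_i\|^2 .
\]
For large $d$ we have $|\beta_i|\le C\sqrt{n/D}$ and $|\beta_i|\,\|J\|\le1/2$. Hence
\begin{equation}\label{eq:neumann}
N_i:=(J^{-1}-\beta_i\Pi)^{-1}=\sum_{j\ge0}\beta_i^j\,J(\Pi J)^j,\qquad\tfrac23J\preceq N_i\preceq2J .
\end{equation}

Let $\mathbb G_X$ be the Gaussian law of $(Z,Q)$ with density proportional to $e^{-\Psi/2}$. Under this law, the vectors $\psi_i\sim\mathcal N(0,N_i)$ for $i\le n$ and $\omega_i\sim\mathcal N(0,I_q)$ for $i>n$ are independent. The true law of $(Z,Q)$ given $X$ is $\mathbb G_X$ conditioned on $Q\in\mathcal G$. Its total variation distance from $\mathbb G_X$ is thus $\mathbb G_X(Q\notin\mathcal G)$.

To bound this probability, write $Q^\top Q-I=D^{-1}\sum_{i\le D}(\omega_i\omega_i^\top-I)$. The terms with $i\le n$ contribute at most $Cn/D$ to the expected Frobenius norm. The others are independent and centered, and contribute at most $CD^{-1/2}$. By Markov's inequality,
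\begin{equation}\label{eq:trunc}
\mathbb G_X(Q\notin\mathcal G)\le C\,(n/D+D^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 5: the sign is hidden.}
We claim that $(J(\Pi J)^j)_{12}=0$ for $0\le j\le L-1$. Substitute $\Pi=I-e_1e_1^\top-e_2e_2^\top$ and expand. Each term is, up to sign, a product
\[
(J^{l_1})_{i_0i_1}(J^{l_2})_{i_1i_2}\cdots(J^{l_s})_{i_{s-1}i_s},
\]
with all indices in $\{1,2\}$, $i_0=1$, $i_s=2$ and $l_1+\dots+l_s=j+1\le L$. Some factor has two different indices, and it vanishes by Lemma~\ref{lem:core}(c). This proves the claim.

By the claim and \eqref{eq:neumann}, $|(N_i)_{12}|\le C|\beta_i|^L$, while the diagonal of $N_i$ is bounded below. So under $\mathbb G_X$, the $z_i$ are independent centered bivariate Gaussians with correlations $|\varrho_i|\le C(n/D)^{L/2}$. Negating the second column of $Z$ replaces every $\varrho_i$ by $-\varrho_i$. For large $d$, the Kullback--Leibler divergence between these two laws of $Z$ is
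\[
\sum_{i\le n}\frac{2\varrho_i^2}{1-\varrho_i^2}\le C\,n\,(n/D)^L\le C\,c_0^{L+1}.
\]
The law of $X$ is the same under both signs. Pinsker's inequality, \eqref{eq:trunc} and the triangle inequality therefore give
\[
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac1{20}+C\,(n/D+D^{-1/2})+C\,c_0^{(L+1)/2}\le\tfrac15 ,
\]
once $c_0$ is small and $d_0$ is large.

By \eqref{eq:sep}, an output with $e_{k+1}^\top\hat w\ge0$ has error greater than $\epsilon$ on every task $(Q,+)$. Likewise, an output with $e_{k+1}^\top\hat w<0$ has error greater than $\epsilon$ on every task $(Q,-)$. The target matrix and $\wS$ are common to all these tasks, so
\[
\mathbb P_+(e_{k+1}^\top\hat w\ge0)+\mathbb P_-(e_{k+1}^\top\hat w<0)\ge1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge\tfrac45 .
\]
One of the two terms is at least $2/5$. It is an average over $Q\in\mathcal G$, so some task has failure probability at least $2/5$.
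\end{proof}

\subsection{The Sample Complexity}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\delta=1/4$ in Theorem~\ref{thm:upper}. We have
\[
\frac1m\Big(1+\frac dm\Big)^{L-1}\le2^{L-1}\max\Big\{\frac1m,\ \frac{d^{L-1}}{m^L}\Big\}.
\]
Hence for each $\epsilon>\overline r_L$ there is a constant $C$, independent of $d$, such that $n\ge Cd^{1-1/L}$ makes $\zeta$ admissible and the right side of \eqref{eq:upper} at most $\epsilon$. This gives the upper bounds in (i) and (ii). The lower bounds are Theorem~\ref{thm:lower} with degrees $L$ and $L-1$, respectively.

For (iii), suppose that $\liminf\log n/\log d\ge1$. Then $n\gg d^{1-1/L}$ for every fixed $L$, so $\limsup\epsilon^*\le\overline r_L$ for every $L$. Since $\overline r_L\to0$, we get $\epsilon^*\to0$, and Algorithm~\ref{alg} achieves this when $L$ grows slowly enough. Otherwise, $n\le d^a$ along a subsequence, for some $a<1$. Choose $L$ with $1-1/(L+1)>a$. Theorem~\ref{thm:lower} then gives $\liminf\epsilon^*\ge\underline r_L>0$ along that subsequence.
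\end{proof}

\end{document}
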